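# Neither Range Space nor Null Space: Inadmissibility of Least-Squares and Maximum Likelihood Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate realization problem asks for a model of order at most $n_x$ from estimates of $n>2n_x$ Markov parameters. Weighted null space fitting and maximum likelihood (ML) are regarded as its optimal solutions on asymptotic grounds. We show that both can be uniformly improved at every noise level. The setting is a single-input-single-output system, Gaussian errors of known covariance, and the mean squared error in the $n$ Markov parameters, weighted by the inverse covariance.

For $n_x\ge2$, explicit corrections of the ML residues strictly reduce the error for every true system. For fixed simple poles, one of them removes a non-vanishing fraction of the error when a pair of modes is at the noise level, however strong the other modes are. For white errors, $n_x\ge3$ and large $n$, a thresholded correction beats ML for every system of order at most $n_x$, and by a factor of order $\log n$ for weak systems. Finally, for every $n_x\ge1$, every consistent algorithm that commutes with scaling of the data is inadmissible. This includes the range-space, null-space and weighted least-squares algorithms.

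## I. Introduction

Let a single-input-single-output system of order $n_x$ be given by

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{1}$$

and collect its first $n$ Markov parameters $g_i=CA^iB$ in $g=(g_0,\dots,g_{n-1})^\top$. We are given an estimate $h$ of $g$, and we work under the following assumption.

**Assumption 1.1 (Data).** We have $n>2n_x$ and $h\sim\mathcal N(g,\sigma^2P_g)$, where $\sigma>0$ and $P_g\succ0$ are known.

Throughout, $\langle f,f'\rangle=f^\top P_g^{-1}f'$ and $\|f\|^2=\langle f,f\rangle$. For $f\in\mathbb R^n$, let $\mathcal H(f)=[f_{i+j}]$ be the Hankel matrix with $n_x+1$ rows and $n-n_x$ columns. The model set is

$$\mathcal M=\bigcup_{a\ne0}\mathcal K_a,\qquad \mathcal K_a=\{f\in\mathbb R^n:a^\top\mathcal H(f)=0\}.\tag{2}$$

Each $\mathcal K_a$ is a subspace of dimension $n_x$. The closed cone $\mathcal M$ consists of the Markov parameters of all systems of order at most $n_x$, together with their limits.

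He, Xu, Ju, Rojas and Hjalmarsson [1] compare Kung's range-space-based realization (RASBR) [2] with a null-space-based realization (NUSBR). They find that each is better for some systems, and they ask whether an optimal algorithm exists. Their answer is weighted least-squares (WLS), which has the smallest asymptotic variance of the three. WLS freezes the weighting in the criterion

$$a^\top\mathcal H(h)\big(\mathcal T(a)^\top P_g\mathcal T(a)\big)^{-1}\mathcal H(h)^\top a,\tag{3}$$

where the Toeplitz matrix $\mathcal T(a)$ is defined by $f^\top\mathcal T(a)=a^\top\mathcal H(f)$. Since (3) is the squared distance from $h$ to $\mathcal K_a$, its exact minimization gives the **ML realization**

$$\hat g(h)\in\arg\min_{f\in\mathcal M}\|h-f\|^2.\tag{4}$$

We study optimality at a fixed noise level. A *realization algorithm* is a measurable map $\mathcal A:\mathbb R^n\to\mathcal M$. It may use $\sigma$ and $P_g$, and it may be randomized. Its *risk* is

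$$R(\mathcal A,g)=\mathbb E\|\mathcal A(h)-g\|^2.\tag{5}$$

One algorithm *dominates* another if its risk is nowhere larger on $\mathcal M$ and is smaller somewhere on $\mathcal M$. An algorithm that is not dominated is *admissible*. Thus an algorithm is inadmissible when it can be improved without any case-dependent trade-off.

In the excluded case $n=2n_x$, all the above algorithms return $h$ almost surely, and Stein's theorem [5] shows that this can be improved when $n_x\ge2$. For $n>2n_x$, however, $\mathcal M$ is curved, singular and nonconvex, and $\hat g$ is discontinuous. This leads to three questions:

(1) Can a model of the same order be uniformly more accurate than the ML realization?

(2) Can the improvement be more than a second-order effect?

(3) Is any range-space or null-space algorithm admissible?

### A. Contribution

We answer these questions under Assumption 1.1 and for the risk (5).

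(1) For $n_x\ge2$, we give two explicit corrections of the ML realization. They keep its poles and have strictly smaller risk for every $g\in\mathbb R^n$, even if the true order exceeds $n_x$.

(2) We show that the improvement is of first order for systems with simple poles and a weak pair of modes. For white errors and fixed $n_x\ge3$, we also dominate ML, for large $n$, by an algorithm whose advantage on weak systems is unbounded as $n\to\infty$.

(3) We prove that no consistent, scale-equivariant algorithm is admissible, for any $n_x\ge1$. Every admissible algorithm is a weighted least-squares fit to a generalized Bayes estimate of the Markov parameters.

### B. Related Work

The optimality of weighted null space fitting established in [1], [3], [4] is asymptotic. Finite-sample domination of least-squares is classical for linear models [5], [6], [7], and it motivates regularized impulse response estimation [8], [9]. Those estimates do not retain a prescribed low order. For nonlinear parametric models, shrinkage has been analyzed asymptotically at regular points [10], [11]. Systems of deficient order are not regular points.

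The closest finite-sample results that we know concern convex sets. Sengupta and Sen [12] improve on ML restricted to a convex cone. Kuriki and Takemura [13] shrink the data towards a convex set by an amount that depends on its curvature, and we use the same tube coordinates. Hansen and Sokol [14] study the degrees of freedom of nonconvex projections.

Several other ingredients have classical sources. The integral in (8) is of the type found in Karlin's admissibility criterion [15]. Shrinking weak components separately goes back to Efron and Morris [16]. The logarithmic energy of a spurious sinusoid is familiar from order estimation [17], and Ostrovskii [18] determines the minimax risk for linear recurrences up to logarithmic factors. Theorem 4.1 adapts the complete class arguments of [19], [20], [21] to the nonconvex set $\mathcal M$. We are not aware of an earlier finite-sample inadmissibility result for realization with unknown poles.

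### C. Structure

Section II describes the ML realization in modal coordinates. Section III constructs algorithms that dominate it. Section IV treats admissibility of general algorithms, and Section V concludes. The proofs are collected in the Appendices.

### D. Notations

(1) Orthogonality, distances, gradients and volumes refer to $\langle\cdot,\cdot\rangle$. For a linear map, $\|\cdot\|$ is the induced norm.

(2) We write $e(z)=(1,z,\dots,z^{n-1})^\top$. A *pole configuration* is a set of $n_x$ distinct complex numbers that is closed under conjugation.

(3) In the Appendices, $C$ denotes a constant that may change from line to line.

## II. Preliminaries on the ML Realization

### A. Modal Coordinates

Let $\mathcal M^\circ$ be the set of real vectors

$$f=\sum_{j=1}^{n_x}c_je(z_j),\tag{6}$$

where $\{z_j\}$ is a pole configuration and all residues $c_j$ are nonzero. This set is open in $\mathcal M$ and is an analytic manifold of dimension $2n_x$ (Appendix A). Its tangent space $T(f)$ consists of the real vectors in the span of the $e(z_j)$ and $e'(z_j)$. In particular, $T(f)$ depends only on the poles.

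For a subset $S$ of the poles that is closed under conjugation, the *section* $f_S$ is the corresponding part of the sum (6). A *pair* is such a subset with two elements, that is, two real poles or two conjugate poles.

### B. Regular Data

Let $\Omega$ be the set of $h$ for which the minimizer in (4) is unique, lies in $\mathcal M^\circ$ and has a nonsingular Hessian. Minimizers for nearby data are close to this one. By the implicit function theorem, $\Omega$ is therefore an open cone on which $\hat g$ is analytic.

For $h\in\Omega$, let $H$ and $H_{\rm gn}$ be the Hessian and the Gauss–Newton matrix of $\frac12\|h-f\|^2$ at $\hat g(h)$, in any local parameterization of $\mathcal M^\circ$. The ratio

$$\Delta(h)=\det H/\det H_{\rm gn}>0\tag{7}$$

does not depend on the parameterization.

## III. The ML Realization Is Dominated

### A. Shrinking the Gain or the Modes

Let $h\in\Omega$, and let $v_S$ be a section of $\hat g(h)$. Moving the data in the direction $v_S$ changes neither the fitted poles nor the residual, as long as the data remain in $\Omega$. If the ray $\{h+sv_S:s\ge0\}$ lies in $\Omega$, define

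$$\frac1{\kappa_S}=\int_0^\infty\frac{\Delta(h)}{\Delta(h+sv_S)}\,\frac{ds}{(1+s)^{2|S|-1}}.\tag{8}$$

Set $\kappa_S=0$ if the ray leaves $\Omega$ or the integral diverges.

Let $\Pi_S$ be the orthogonal projection onto the real vectors in the span of $\{e(z):z\in S\}$. For a family $\mathcal S$ of such subsets, put

$$\tilde g=\hat g-\sigma^2w\sum_{S\in\mathcal S}\kappa_S\frac{v_S}{\|v_S\|^2},\qquad w=\Big\|\sum_{S\in\mathcal S}\Pi_S\Big\|^{-1},\tag{9}$$

and put $\tilde g=\hat g$ outside $\Omega$. We consider two families.

**Gain shrinkage:** $\mathcal S$ contains only the full set of poles. The ray then always lies in $\Omega$, and (9) becomes

$$\tilde g=\Big(1-\frac{\kappa\sigma^2}{\|\hat g\|^2}\Big)\hat g,\qquad \frac1\kappa=\int_0^\infty\frac{(1+s)\,ds}{\det(I+sH^{-1}H_{\rm gn})}.\tag{10}$$

**Modal shrinkage:** $\mathcal S$ contains all pairs.

Both corrections change only the residues, so $\tilde g\in\mathcal M$.

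**Theorem 3.1.** Let Assumption 1.1 hold and $n_x\ge2$. For both gain and modal shrinkage, and for every $g\in\mathbb R^n$,

$$R(\hat g,g)-R(\tilde g,g)\ \ge\ \sigma^4\,\mathbb E\Big\{1_\Omega\,w\sum_{S\in\mathcal S}\frac{\kappa_S^2}{\|v_S\|^2}\Big\}>0.\tag{11}$$

*Proof:* See Appendix B.

For a second-order system with known poles, least-squares estimates two parameters and is admissible [5]. Theorem 3.1 shows that shrinking the same two residues does help when the poles are estimated. The poles supply the missing dimensions through the exponent in (8).

**Remark 1.** Suppose that $y_1,\dots,y_n$ in (1) are measured in white Gaussian noise of known variance, with $x_0=0$ and a known input with $u_0\neq0$. Let $\mathcal U$ be the triangular Toeplitz matrix of the input. Multiplying the measurements by $\mathcal U^{-1}$ gives Assumption 1.1 with $P_g=(\mathcal U^\top\mathcal U)^{-1}$. Then (4) is the output-error prediction error method, and (5) is its in-sample simulation error. That method is therefore dominated as well.

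**Remark 2.** If $\sigma$ is unknown but an independent statistic $\varsigma\sim\sigma^2\chi_k^2$ is available, replace $\sigma^2$ in (9) by $\hat\sigma^2=\varsigma/(k+2)$. Since $\mathbb E\hat\sigma^2/\sigma^2=\mathbb E\hat\sigma^4/\sigma^4=k/(k+2)$, the risk reduction is multiplied by $k/(k+2)$ and remains positive.

### B. Ill-Conditioned Systems

In [1], the difficult systems are those with small Hankel singular values. A weak pair of modes produces two such singular values. The next result shows that the benefit of modal shrinkage is governed by the weakest pair.

**Theorem 3.2.** Let Assumption 1.1 hold and $n_x\ge2$.

(a) For both corrections and every $g\in\mathcal M^\circ$, with $\mathcal S$ and $w$ evaluated at the poles of $g$,

$$\liminf_{\sigma\to0}\frac{R(\hat g,g)-R(\tilde g,g)}{\sigma^4}\ge w\sum_{S\in\mathcal S}\frac{(2|S|-2)^2}{\|g_S\|^2}.\tag{12}$$

(b) Let $\mathcal Z$ be a compact set of pole configurations. There is $c=c(\mathcal Z,n,P_g)>0$ such that modal shrinkage satisfies

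$$R(\hat g,g)-R(\tilde g,g)\ge\frac{c\,\sigma^4}{\sigma^2+\min_{S\text{ a pair}}\|g_S\|^2}\tag{13}$$

for all $\sigma>0$ and all $g$ of the form (6) with poles in $\mathcal Z$. The residues are arbitrary and may vanish.

*Proof:* See Appendix C.

On $\mathcal M$ we have $\|\hat g-g\|\le2\|h-g\|$, so $R(\hat g,g)\le4n\sigma^2$. If some pair satisfies $\|g_S\|\le\sigma$, then (13) removes at least the fraction $c/(8n)$ of the ML risk. This persists as the overall signal-to-noise ratio $\|g\|/\sigma$ tends to infinity.

### C. Long Horizons

When $n$ is large, the ML realization can fit a substantial amount of noise. That amount is sharply concentrated, which allows a much stronger correction. Let

$$m=\lfloor n_x/2\rfloor,\qquad\lambda^2=2m\log n+10n_x\log\log n,$$

and define

$$\tilde g_{\rm th}=\begin{cases}\big(1-(n_x-2)\sigma^2/\|\hat g\|^2\big)\hat g,&\|\hat g\|\ge\lambda\sigma,\\0,&\|\hat g\|<\lambda\sigma.\end{cases}\tag{14}$$

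**Theorem 3.3.** Let Assumption 1.1 hold with $P_g=I$, and fix $n_x\ge3$.

(a) There is $n_0=n_0(n_x)$ such that $R(\tilde g_{\rm th},g)<R(\hat g,g)$ for all $n\ge n_0$, $\sigma>0$ and $g\in\mathcal M$.

(b) For fixed $K$, uniformly over $\|g\|\le K\sigma$ as $n\to\infty$,

$$R(\hat g,g)=(2m+o(1))\,\sigma^2\log n,\qquad R(\tilde g_{\rm th},g)\le\|g\|^2+o(1)\,\sigma^2.\tag{15}$$

*Proof:* See Appendix D.

Hence, at a fixed order, ML can be improved by an arbitrarily large factor for some systems without any loss for the others.

## IV. Admissible Realization

### A. Admissible Algorithms Fit a Posterior Mean

Let $\pi$ be a nonzero measure on $\mathcal M$, possibly of infinite mass, for which the following integrals converge for all $h$. Its posterior mean is

$$\mu_\pi(h)=\frac{\int f\,e^{-\|h-f\|^2/2\sigma^2}\pi(df)}{\int e^{-\|h-f\|^2/2\sigma^2}\pi(df)}.\tag{16}$$

**Theorem 4.1.** Let Assumption 1.1 hold and $n_x\ge1$.

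(a) For every admissible algorithm $\mathcal A$ there is such a measure $\pi$ with

$$\mathcal A(h)\in\arg\min_{f\in\mathcal M}\|\mu_\pi(h)-f\|^2\quad\text{almost surely}.\tag{17}$$

(b) For every algorithm with finite risk on $\mathcal M$, there is an admissible algorithm whose risk is nowhere larger on $\mathcal M$.

*Proof:* See Appendix E.

Thus the criterion (3) is the right one, but it must be applied to $\mu_\pi(h)$. Randomization can enter (17) only to break ties. By Theorems 3.1 and 4.1, for $n_x\ge2$ some admissible algorithm of this form is strictly better than ML everywhere on $\mathcal M$.

### B. No Scale-Equivariant Algorithm Is Admissible

**Definition 4.1.** A deterministic algorithm $\mathcal A$ is *scale-equivariant* if $\mathcal A(th)=t\mathcal A(h)$ for all $t>0$. It is *consistent* if there is a nonempty open subset $\mathcal V$ of $\mathcal M^\circ$ such that $\mathcal A(h)\to f$ as $h\to f$, for every $f\in\mathcal V$.

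Scaling the data does not change the pole estimates of RASBR, NUSBR or WLS, and it scales their fitted Markov parameters by the same factor. These algorithms are also exact and continuous at minimal stable systems. Extended by zero where they are undefined, they satisfy Definition 4.1. So do ML and any fixed number of WLS iterations.

**Theorem 4.2.** Let Assumption 1.1 hold and $n_x\ge1$. Every consistent, scale-equivariant algorithm $\mathcal A$ is inadmissible. More precisely, for every $g^0\in\mathcal M$ there is an admissible algorithm $\mathcal A'$ with

$$R(\mathcal A',g)\le R(\mathcal A,g)\ \text{ for all }g\in\mathcal M,\qquad R(\mathcal A',g^0)<R(\mathcal A,g^0).\tag{18}$$

*Proof:* See Appendix F.

Since $g^0$ may be any stable minimal system, the domination also holds when only such systems are considered. Unlike the results of Section III, this theorem does not construct the better algorithm.

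## V. Conclusion

Under Gaussian errors of known covariance and the weighted risk (5), neither the range-space nor the null-space realization is admissible, and neither is WLS or ML. For orders of at least two, ML is dominated by explicit corrections of its residues. The improvement is of first order when the poles are simple and a pair of modes is weak. For white errors and orders of at least three, it can be unbounded as the horizon grows.

Our explicit algorithms start from a global minimizer of (4), and modal shrinkage also requires knowing whether a ray stays in $\Omega$. We make no claim about the cost of these computations. It remains open to find an explicit algorithm that dominates WLS, and to extend the logarithmic advantage in Theorem 3.3 to systems with both strong and weak modes.

## References

[1] J. He, Y. Xu, Y. Ju, C. R. Rojas and H. Hjalmarsson, "Range space or null space: Least-squares methods for the realization problem," arXiv:2505.19639, 2025.

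[2] S. Y. Kung, "A new identification and model reduction algorithm via singular value decomposition," *Proc. 12th Asilomar Conf.*, 1978.

[3] M. Galrinho, C. R. Rojas and H. Hjalmarsson, "Parametric identification using weighted null-space fitting," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] J. He et al., "Bridging the prediction error method and subspace identification: A weighted null space fitting method," arXiv:2510.02529, 2025.

[5] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. 3rd Berkeley Symp.*, 1956.

[6] W. James and C. Stein, "Estimation with quadratic loss," *Proc. 4th Berkeley Symp.*, 1961.

[7] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[8] G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao and L. Ljung, *Regularized System Identification*. Springer, 2022.

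[9] M. Chen and J. Zheng, "XMSE-aware adaptive empirical Bayes estimation," arXiv:2606.26975, 2026.

[10] B. E. Hansen, "Efficient shrinkage in parametric models," *J. Econometrics*, vol. 190, 2016.

[11] F. Komaki, "Shrinkage priors for Bayesian prediction," *Ann. Statist.*, vol. 34, 2006.

[12] D. Sengupta and P. K. Sen, "Shrinkage estimation in a restricted parameter space," *Sankhyā A*, vol. 53, 1991.

[13] S. Kuriki and A. Takemura, "Shrinkage estimation towards a closed convex set with a smooth boundary," *J. Multivariate Anal.*, vol. 75, 2000.

[14] N. R. Hansen and A. Sokol, "Degrees of freedom for nonlinear least squares estimation," arXiv:1402.2997, 2014.

[15] S. Karlin, "Admissibility for estimation with quadratic loss," *Ann. Math. Statist.*, vol. 29, 1958.

[16] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, vol. 59, 1972.

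[17] B. G. Quinn, "Estimating the number of terms in a sinusoidal regression," *J. Time Ser. Anal.*, vol. 10, 1989.

[18] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[19] C. Stein, "A necessary and sufficient condition for admissibility," *Ann. Math. Statist.*, vol. 26, 1955.

[20] J. Sacks, "Generalized Bayes solutions in estimation problems," *Ann. Math. Statist.*, vol. 34, 1963.

[21] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.

[22] H. Weyl, "On the volume of tubes," *Amer. J. Math.*, vol. 61, 1939.

[23] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[24] L. D. Brown, *Fundamentals of Statistical Exponential Families*. IMS, 1986.

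## Appendix A. Auxiliary Results

Since $\mathcal M$ is a cone, we may divide $h$ and $g$ by $\sigma$. We therefore take $\sigma=1$ unless stated otherwise. Then $\xi=h-g$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. We write $p$ for the density of $h$.

**Lemma 1.** Let $\mathcal Z$ be a compact set of pole configurations. There are $\eta,C>0$ such that the following holds for every $f^0\in\mathcal M^\circ$ with poles in $\mathcal Z$ and all $|c_j|\ge1/2$.

(a) Every $f\in\mathcal M$ with $\|f-f^0\|\le\eta$ lies in $\mathcal M^\circ$. Its poles and residues are within $C\|f-f^0\|$ of those of $f^0$.

(b) $\operatorname{dist}(f,T(f^0))\le C\|f-f^0\|^2$ for all $f\in\mathcal M$.

(c) If $r\perp T(f^0)$ and $\|r\|\le\eta$, then $f^0+r\in\Omega$, $\hat g(f^0+r)=f^0$ and $|\Delta(f^0+r)-1|\le C\|r\|$.

*Proof:* Put $\epsilon_j=1/c_j$. For $(\beta,\zeta)$ with the conjugation symmetry of the poles, let

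$$G(\beta,\zeta)=\sum_j\epsilon_j^{-1}\big[(1+\epsilon_j\beta_j)\,e(z_j+\epsilon_j\zeta_j)-e(z_j)\big].$$

Then $f^0+G\in\mathcal M$ has residues $c_j+\beta_j$ and poles $z_j+\epsilon_j\zeta_j$. The map $G$ is a polynomial in $(\beta,\zeta,\epsilon,z)$, and $(\epsilon,z)$ stays in a compact set. Its linear part in $(\beta,\zeta)$ is $\sum_j(\beta_je(z_j)+\zeta_je'(z_j))$, whose first $2n_x$ rows form an invertible confluent Vandermonde matrix.

Let $f\in\mathcal M$ be close to $f^0$. The inverse function theorem, applied uniformly in $(\epsilon,z)$, gives $(\beta,\zeta)$ of size at most $C\|f-f^0\|$ such that $f^0+G$ and $f$ have the same first $2n_x$ entries.

The leading $n_x\times n_x$ block of $\mathcal H(f^0)$ is $V\operatorname{diag}(c_j)V^\top$, with $V$ a Vandermonde matrix. Its inverse is uniformly bounded, so the same block of $\mathcal H(f)$ is invertible for small $\eta$. Hence the left null vector of $\mathcal H(f)$ has a nonzero last entry and is determined, up to scale, by $f_0,\dots,f_{2n_x-1}$. The resulting recursion determines the remaining entries, so $f=f^0+G$. This proves (a) and the manifold statements in Section II-A.

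Taylor's theorem gives (b) for $\|f-f^0\|\le\eta$. For other $f$, (b) holds with $C\ge1/\eta$, because $f^0\in T(f^0)$.

Finally,

$$\|f^0+r-f\|^2-\|r\|^2=\|f-f^0\|^2-2\langle r,f-f^0\rangle,$$

and by (b) this lies between $(1\pm2C\|r\|)\|f-f^0\|^2$. For small $r$, the minimizer is thus unique, and the eigenvalues of $H_{\rm gn}^{-1}H$ lie between $1\pm2C\|r\|$. This proves (c). ∎

After scaling, Lemma 1 applies near any point of $\mathcal M^\circ$. The next lemma replaces Stein's integration by parts. It needs no information about the jumps of $\hat g$.

**Lemma 2.** Let $O\subset\mathbb R^n$ be open, let $v:O\to\mathbb R^n\setminus\{0\}$ be $C^1$, and put $\Phi_s(h)=h+sv(h)$. Suppose that $v(\Phi_s(h))=(1+s)v(h)$ whenever $s\ge0$ and the segment $[h,\Phi_s(h)]$ lies in $O$. Define

$$J_s(h)=\det(I+sDv(h)),\qquad\tau_s(h)=\int_s^\infty\frac{1+t}{J_t(h)}\,dt.$$

Let $U$ be the set of $h$ whose ray $\{\Phi_s(h):s\ge0\}$ lies in $O$ and for which $\tau_0(h)<\infty$. Put $\gamma=v/(\tau_0\|v\|^2)$ on $U$, and $\gamma=0$ elsewhere. If $w$ is measurable, takes values in $[0,1]$, vanishes outside $U$ and is constant on these rays, then for every $g\in\mathbb R^n$,

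$$\mathbb E\{w\|\gamma\|^2\}\le\mathbb E\{w\langle\gamma,\xi\rangle\}\le\mathbb E\{w\|\xi\|^2\}.\tag{A.1}$$

*Proof:* On the open set where $[h,\Phi_s(h)]\subset O$, the map $\Phi_s$ has the $C^1$ left inverse $h\mapsto h-\frac s{1+s}v(h)$. So it is injective there and $J_s\ne0$. By continuity in $s$, $J_s>0$.

If $1+s''=(1+s)(1+s')$, then $\Phi_{s''}=\Phi_{s'}\circ\Phi_s$ near each point of $U$. The chain rule gives $J_{s''}=(J_{s'}\circ\Phi_s)J_s$, and a substitution gives $\tau_0\circ\Phi_s=J_s\tau_s/(1+s)^2$. Hence $\Phi_s(U)\subset U$, and $\varphi=1/(\tau_0\|v\|^2)$ satisfies

$$(\varphi\circ\Phi_s)\,J_s=\frac1{\tau_s\|v\|^2}.\tag{A.2}$$

Let $U_k$ be the set of $h\in U$ such that $\varphi(h')\le k$ and $\|v(h')\|\le k(1+\|h'\|)$ at every point $h'$ of its ray. Then $\Phi_s(U_k)\subset U_k$. For $h\in U$, $J_s$ is a positive polynomial in $s\ge0$ of degree at least three, so $J_s\tau_s\to\infty$. By (A.2), $\varphi$ is bounded on the ray. Therefore $U_k$ increases to $U$.

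Changing variables in the inequality $\int_{\Phi_s(U_k)}w\varphi p\le\int_{U_k}w\varphi p<\infty$ and using (A.2), we obtain

$$\int_{U_k}\frac w{\|v\|^2}\,\frac{\tau_s^{-1}-\tau_0^{-1}}s\;p\circ\Phi_s\ \le\ \int_{U_k}w\varphi\,\frac{p-p\circ\Phi_s}s.$$

Let $s\downarrow0$. The left integrand is nonnegative and tends to $w\|\gamma\|^2p$, so Fatou's lemma applies. The right integrand tends to $w\langle\gamma,\xi\rangle p$. For $s\le1/(2k)$ it is dominated by a polynomial times a Gaussian function, by the definition of $U_k$.

This proves the first inequality in (A.1) with $w$ replaced by $w1_{U_k}$. The Cauchy–Schwarz inequality then gives the second. Letting $k\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

**Step 1: The fit along a ray.** Let $h\in\Omega$, $r=h-\hat g(h)$ and $v=v_S$. For $s>-1$, the point $\hat g(h)+sv\in\mathcal M^\circ$ has the same tangent space as $\hat g(h)$. It is therefore a stationary point for the data $h+sv$, with residual $r$. On any segment of the ray that starts at $h$ and lies in $\Omega$, we claim that

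$$\hat g(h+sv)=\hat g(h)+sv.\tag{B.1}$$

Indeed, the set of $s$ for which (B.1) holds is closed by continuity. It is open because nondegenerate stationary points are locally unique.

Take an open set of pole configurations on which the members of $\mathcal S$ can be labeled continuously. Let $O$ be the set of $h\in\Omega$ whose fitted poles lie in it. By (B.1), $v_S$ satisfies the hypothesis of Lemma 2 on $O$, and a ray stays in $O$ exactly when it stays in $\Omega$.

**Step 2: The Jacobian.** In the coordinates $(\hat g,r)$, the map $\Phi_s$ fixes $r$ and multiplies the residues in $S$ by $1+s$. On the tangent space, its differential multiplies $e(z)$ and $e'(z)$ by $1+s$ for $z\in S$, and fixes them for the other poles. By Lemma 3,

$$J_s(h)=(1+s)^{2|S|}\,\frac{\Delta(h+sv)}{\Delta(h)}.$$

Thus $\kappa_S=1/\tau_0$, and the field in Lemma 2 is $\gamma_S=\kappa_Sv_S/\|v_S\|^2$.

**Step 3: The risk.** Partition the pole configurations into countably many Borel pieces, each contained in an open set as in Step 1. The weight $w$ in (9) and the indicator of each piece depend only on the poles, so they are constant on rays. Summing (A.1) over the pieces and over $S$ gives

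$$\mathbb E\Big\{w\sum_S\|\gamma_S\|^2\Big\}\le\mathbb E\Big\{w\sum_S\langle\gamma_S,\xi\rangle\Big\}<\infty.\tag{B.2}$$

Let $\gamma=w\sum_S\gamma_S=\hat g-\tilde g$. Since $\gamma_S=\Pi_S\gamma_S$, the Cauchy–Schwarz inequality gives

$$\|\gamma\|^2\le w^2\Big\|\sum_S\Pi_S\Big\|\sum_S\|\gamma_S\|^2=w\sum_S\|\gamma_S\|^2.$$

Since $\gamma\perp h-\hat g$,

$$\|\hat g-g\|^2-\|\hat g-\gamma-g\|^2=2\langle\gamma,\xi\rangle-\|\gamma\|^2.\tag{B.3}$$

Taking expectations and using (B.2) proves the first inequality in (11).

**Step 4: Strictness.** Fix $f\in\mathcal M^\circ$ and let $h\to f$. The residual tends to zero, and along each ray the poles stay fixed while no residue decreases in modulus. By Lemma 1(c), the rays lie in $\Omega$ and $\Delta\to1$ uniformly on them. Hence

$$\kappa_S(h)\to2|S|-2>0\quad\text{as }h\to f.\tag{B.4}$$

The family $\mathcal S$ is nonempty for $n_x\ge2$, so the expectation in (11) is positive.

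**Step 5: Formula (10).** For $0<\theta<1$ and $f\in\mathcal M$, optimality of $\hat g$ gives $2\langle r,f-\hat g\rangle\le\|f-\hat g\|^2$, and hence

$$\|\hat g+\theta r-f\|^2-\|\theta r\|^2\ge(1-\theta)\|f-\hat g\|^2.$$

So $\hat g+\theta r\in\Omega$. Taking $\theta=1/(1+s)$ and scaling shows that $h+s\hat g\in\Omega$. By implicit differentiation, the nonzero eigenvalues of $D\hat g$ are those of $H^{-1}H_{\rm gn}$. Thus $J_s=\det(I+sH^{-1}H_{\rm gn})$, which gives (10). ∎

## Appendix C. Proof of Theorem 3.2

For (a), write $h=g+\sigma\xi$ and let $\sigma\to0$ in (11). The claim follows from (B.4) and Fatou's lemma.

For (b), take $\sigma=1$. Let $\mathcal Z'$ be a compact neighborhood of $\mathcal Z$ among the pole configurations, and let $S$ attain the minimum in (13). Form $g'$ from $g$ by replacing every residue of modulus less than one by $1$. Then $\|g'-g\|\le C$. For a sufficiently small fixed $\eta'$, the event $\mathcal E=\{\|h-g'\|\le\eta'\}$ has probability at least $1/C$, uniformly in $g$.

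On $\mathcal E$, we have $\|\hat g-g'\|\le2\eta'$ and $\|h-\hat g\|\le\eta'$. By Lemma 1(a), the poles of $\hat g$ lie in $\mathcal Z'$, and its residues are within $1/2$ of those of $g'$. The residues of $g$ in $S$ have modulus at most $C\|g_S\|$. Therefore the corresponding section $v_S$ of $\hat g$ satisfies $\|v_S\|\le C(1+\|g_S\|)$.

Lemma 1(c), for $\mathcal Z'$, applies to $\hat g+sv_S$ for every $s\ge0$. So the ray lies in $\Omega$, and the ratio of determinants in (8) is at most two when $\eta'$ is small. This gives $\kappa_S\ge1$. Also $w\ge\binom{n_x}2^{-1}$. Restricting the expectation in (11) to $\mathcal E$ proves (13). ∎

## Appendix D. Proof of Theorem 3.3

Write $\ell=\log n$ and $b=10n_x$. Constants may depend on $n_x$. The function

$$F(h)=\|\hat g(h)\|=\max_{f\in\mathcal M,\ \|f\|=1}\langle h,f\rangle=\max_{a\ne0}\|\Pi_ah\|,\tag{D.1}$$

where $\Pi_a$ projects onto $\mathcal K_a$, is a norm. It satisfies $F(h)\le\|h\|$, and $\nabla F=\hat g/F$ almost everywhere. Let $F_d$ be the same function for model order $d$.

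**Step 1: The noise level.** We show that, for large $n$,

$$\Pr\{F(\xi)^2<\lambda^2-2b\log\ell\}\le n^{-1},\qquad\Pr\{F(\xi)\ge\lambda\}\le\ell^{-6},\qquad\mathbb EF(\xi)^8\le C\ell^4.\tag{D.2}$$

The real Fourier planes with frequencies $2\pi j/n$, $1\le j<n/2$, are orthogonal, and the sum of any $m$ of them lies in $\mathcal M$. The energies of $\xi$ in these planes are independent $\chi_2^2$ variables. Split the planes into $m$ groups of at least $n/(3m)$ each. The largest energy in a group is below $2\ell-4\log\ell$ with probability at most $(1-\ell^2/n)^{n/(3m)}\le e^{-\ell^2/(3m)}$. Since $4m\le b$, the first bound follows.

For the other bounds we discretize the poles. Let $(\mathsf Sf)_k=f_{k+1}$. A recursion of order $d$ is a product of commuting factors $\mathsf S-z$ or $1-z\mathsf S$, with $|z|\le1$. Suppose that $|z'|\le1$ and

$$|z-z'|\le\delta\max(1-|z'|,1/n).\tag{D.3}$$

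Given $f$, define $u_0=0$ and $u_{k+1}=z'u_k+(z'-z)f_k$. Then $(\mathsf S-z')(f+u)=(\mathsf S-z)f$, and

$$\|u\|\le|z-z'|\sum_{j<n}|z'|^j\,\|f\|\le\delta\|f\|.$$

So one factor can be changed at a relative cost $\delta$. Time reversal gives the same for the factors $1-z\mathsf S$.

Division into dyadic annuli gives a net for (D.3) with $Cn/\delta^2$ points in the disc, and one with $C\ell/\delta$ points in $[-1,1]$. Replace real factors using the second net, and conjugate pairs of factors using the first. For $\delta\le1/d$, we obtain a set $\mathcal N$ of real recursions with

$$|\mathcal N|\le C_d\,n^{\lfloor d/2\rfloor}(\ell/\delta)^d,$$

such that every unit vector of order at most $d$ is within $2d\delta$ of a real solution of one of them. The difference has order at most $2d$. Therefore

$$F_d(\xi)\le(1+2d\delta)\max_{a\in\mathcal N}\|\Pi_a\xi\|+2d\delta\,F_{2d}(\xi).\tag{D.4}$$

Each $\|\Pi_a\xi\|^2$ is $\chi_d^2$, and $\Pr\{\chi_d^2>t\}\le C_dt^{d/2}e^{-t/2}$ for $t\ge1$.

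First take $d=2n_x$ and $\delta=1/n$, and bound $F_{2d}(\xi)$ by $\|\xi\|$. A union bound gives $\mathbb EF_{2n_x}(\xi)^8\le C\ell^4$, which implies the third bound in (D.2). It also gives $F_{2n_x}(\xi)\le C\sqrt\ell$ with probability at least $1-1/n$.

Next take $d=n_x$ and $\delta=1/\ell$. The squared maximum in (D.4) exceeds $\lambda^2-\log\ell$ with probability at most $C\ell^{5n_x/2-(b-1)/2}\le C\ell^{-7}$. Outside these two exceptional events, $F(\xi)^2\le\lambda^2-\log\ell+C<\lambda^2$. This proves (D.2).

**Step 2: A James–Stein correction.** Let $c=n_x-2\ge1$. Let $\omega$ be the positive decreasing function with $\omega(0)=1$ and $\omega'/\omega=-\min(t,c/t)$. On $\mathbb R^{n_x}$, the radial function $\omega(\|\cdot\|)$ is $C^1$. It is harmonic for $t^2>c$, and its Laplacian is $(t^2-n_x)\omega\le0$ for $t^2<c$. So it is superharmonic.

By (D.1), the Lipschitz function $L=\omega\circ F=\min_a\omega(\|\Pi_a\cdot\|)$ is superharmonic on $\mathbb R^n$. Testing against the nonnegative, rapidly decaying function $p/L$ gives $\int\langle\nabla L,\nabla(p/L)\rangle\ge0$. For

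$$\gamma=-\nabla L/L=\min(1,c/F^2)\,\hat g,$$

this reads $\mathbb E\langle\gamma,\xi\rangle\ge\mathbb E\|\gamma\|^2$.

By Lemma 4, the first bound in (D.2) also holds for $F(h)$. Together with $F(h)\le\|g\|+F(\xi)$, this shows that $\sqrt c\le F(h)\le\|g\|+\lambda$ with probability at least $1/2$ for large $n$. By (B.3), the algorithm $g^+=\hat g-\gamma$ satisfies

$$R(\hat g,g)-R(g^+,g)\ge\mathbb E\|\gamma\|^2\ge\frac1{2(\|g\|+\lambda)^2}.\tag{D.5}$$

**Step 3: The cost of thresholding.** For large $n$, $\tilde g_{\rm th}=g^+1\{F\ge\lambda\}$. Define the Lipschitz function

$$q(h)=\int_{\min(F(h),\lambda)}^\lambda(t-c/t)_+\,dt.$$

Then $\nabla q=-g^+1\{F<\lambda\}$ almost everywhere, and $0\le2q\le(\lambda^2-F^2)_+$. Gaussian integration by parts in the fixed direction $g$ gives

$$R(g^+,g)-R(\tilde g_{\rm th},g)=\mathbb E\big\{\|g^+\|^21\{F<\lambda\}+2q\langle\xi,g\rangle\big\}.\tag{D.6}$$

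If the integrand is negative only on an event of probability at most $\varepsilon$, the Cauchy–Schwarz inequality bounds (D.6) below by $-\lambda^2\|g\|\sqrt\varepsilon$.

Suppose first that $\|g\|\le2\lambda$. The integrand vanishes for $F\ge\lambda$. If $\lambda^2-2b\log\ell\le F^2<\lambda^2$ and $|\langle\xi,g\rangle|\le\|g\|\ell^{1/4}$, then for large $n$ it is at least

$$\ell-4b\lambda\,\ell^{1/4}\log\ell>0.$$

Thus we may take $\varepsilon=n^{-1}+2e^{-\sqrt\ell/2}$, which decays faster than every power of $\ell$.

Suppose next that $\|g\|>2\lambda$. Since $g\in\mathcal M$, we have $F(h)\ge\|g\|+\langle\xi,g\rangle/\|g\|$. So we may take $\varepsilon=\Pr\{F(h)<\lambda\}\le e^{-\|g\|^2/8}$.

In both cases, $\lambda^2\|g\|\sqrt\varepsilon$ is smaller than the right side of (D.5) for all $n\ge n_0(n_x)$. This proves (a).

**Step 4: Weak systems.** Let $\|g\|\le K$. Then $\|\hat g-g\|$ differs from $F(\xi)$ by at most $2K$, so (D.2) gives the first relation in (15). Moreover,

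$$R(\tilde g_{\rm th},g)\le\|g\|^2+\mathbb E\{(F(h)+K)^21\{F(h)\ge\lambda\}\}.$$

The likelihood ratio with respect to $g=0$ has second moment at most $e^{K^2}$. Two applications of the Cauchy–Schwarz inequality and (D.2) bound the last term by $C_K(\ell^4\ell^{-6})^{1/4}$, which tends to zero. ∎

## Appendix E. Proof of Theorem 4.1

For (a), we prove a stronger statement.

**Claim.** Suppose that $g^0\in\mathcal M$, that $R(\mathcal A,g^0)<\infty$, and that no algorithm $\mathcal A'$ satisfies (18). Then there is a probability measure $\nu$ on $\mathcal M$ such that

$$\psi(h)=\log\int e^{\langle h,f\rangle}\nu(df)\tag{E.1}$$

is finite everywhere, and $\mathcal A(h)$ is almost surely a nearest point of $\mathcal M$ to $\nabla\psi(h)$.

An admissible algorithm has finite risk somewhere, since otherwise the zero model would dominate it. The claim therefore gives (17), with $\pi(df)=e^{\|f\|^2/2}\nu(df)$.

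Fix an integer $k\ge1$. By Lemma 5, there are finitely many points $g^1,\dots,g^N\in\mathcal M$, at which $\mathcal A$ has finite risk, such that no algorithm has a risk vector at $g^0,\dots,g^N$ bounded componentwise by

$$\big(R(\mathcal A,g^0)-1/k,\ R(\mathcal A,g^1),\dots,R(\mathcal A,g^N)\big).$$

The vectors that do bound some risk vector form a convex set, which is closed by Lemma 5. Strict separation from the displayed vector gives weights $\pi_i\ge0$. Testing the separation on $\mathcal A$ shows that $\pi_0>0$, and we normalize $\pi_0=1$. Then $\mathcal A$ minimizes $\sum_i\pi_iR(\cdot,g^i)$ to within $1/k$.

Let $\mu_k$ be the posterior mean for these weights. The marginal density is at least the density of $h$ under $g^0$. Hence the nonnegative function

$$\rho_k(h)=\mathbb E\big\{\|\mathcal A(h)-\mu_k(h)\|^2\,\big|\,h\big\}-\operatorname{dist}(\mu_k(h),\mathcal M)^2$$

has expectation at most $1/k$ under $g^0$. Along a subsequence, $\rho_k\to0$ almost everywhere.

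The symmetric cone $\mathcal M$ spans $\mathbb R^n$, so there is $c_0>0$ with

$$\|\hat g(\mu)\|\ge c_0\|\mu\|\quad\text{for all }\mu\in\mathbb R^n.\tag{E.2}$$

Since $\operatorname{dist}(\mu,\mathcal M)^2=\|\mu\|^2-\|\hat g(\mu)\|^2$, we get

$$\rho_k\ge c_0^2\|\mu_k\|^2-2\|\mu_k\|\,\mathbb E\{\|\mathcal A(h)\|\mid h\}.$$

Thus the sequence $\mu_k(h)$ is bounded for almost every $h$.

Write $\mu_k=\nabla\psi_k$ as in (E.1), where $\nu_k$ has masses proportional to $\pi_ie^{-\|g^i\|^2/2}$. Convexity and $\psi_k(0)=0$ give $\psi_k(h)\le\langle\mu_k(h),h\rangle$. So the $\psi_k$ are bounded above at almost every point and hence, by convexity, uniformly on bounded sets. All exponential moments of the $\nu_k$ are therefore uniformly bounded. A subsequence converges weakly to a probability measure $\nu$ on $\mathcal M$, with $\psi$ finite and $\mu_k\to\nabla\psi$ pointwise. Passing to the limit in $\rho_k$ proves the claim.

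For (b), note that a risk function which is finite on $\mathcal M$ is continuous. Indeed, it is built from Laplace transforms that converge on $\mathcal M$, and hence on its convex hull $\mathbb R^n$.

Choose a dense sequence $g^i$ in $\mathcal M$ and weights $\epsilon_i>0$ with $\sum_i\epsilon_iR(\mathcal A,g^i)<\infty$. By Lemma 5, this weighted sum attains its minimum over the algorithms whose risk is nowhere larger than that of $\mathcal A$. An algorithm dominating a minimizer would have the same risk at every $g^i$, and so everywhere on $\mathcal M$. This is impossible, so the minimizer is admissible. ∎

## Appendix F. Proof of Theorem 4.2

By scale equivariance, the risk of $\mathcal A$ at any given point is finite exactly when $\|\mathcal A\|^2$ is integrable over the unit sphere. If it is not, apply Theorem 4.1(b) to the zero model. Otherwise, by Theorem 4.1(b), it suffices to find any algorithm satisfying (18). Suppose that there is none, and take $\nu$ and $\psi$ from the claim in Appendix E.

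**Step 1: $\mathcal A$ is monotone.** Put $\psi_t(h)=\psi(th)/t^2$. For each $t>0$ and almost every $h$, the point $\mathcal A(h)$ is a nearest point of $\mathcal M$ to $\nabla\psi_t(h)$. By (E.2), $\|\nabla\psi_t\|\le\|\mathcal A\|/c_0$ almost everywhere.

The posterior at $th$ is supported on $\mathcal M$, with mean $\nabla\psi(th)$ and covariance $\nabla^2\psi(th)$. The squared distance of its mean from $\mathcal M$ is at most its total variance, so

$$\|\nabla\psi_t-\mathcal A\|^2\le t^{-2}\operatorname{tr}\nabla^2\psi_t.$$

For a smooth, compactly supported $\chi\ge0$, the integral $\int\chi\operatorname{tr}\nabla^2\psi_t=-\int\langle\nabla\chi,\nabla\psi_t\rangle$ is bounded in $t$. Hence $\nabla\psi_t\to\mathcal A$ almost everywhere along a sequence $t\to\infty$. Gradients of convex functions are monotone, so

$$\langle\mathcal A(h)-\mathcal A(h'),h-h'\rangle\ge0$$

for all $h,h'$ in a set of full measure.

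**Step 2: Near $\mathcal V$, $\mathcal A$ is the ML realization.** Letting $h'\to f\in\mathcal V$ gives, for almost every $h$,

$$\langle\mathcal A(h)-f,h-f\rangle\ge0\quad\text{for all }f\in\mathcal V.$$

If $h$ is close to some $u\in\mathcal V$, then $\mathcal A(h)$ lies in $\mathcal V$ and is close to $u$. The left side is then minimized at $f=\mathcal A(h)$, so $h-\mathcal A(h)\perp T(\mathcal A(h))$. Lemma 1(c) gives $\mathcal A(h)=\hat g(h)$.

The vector $\nabla\psi(h)-\mathcal A(h)$ is orthogonal to the same tangent space. Put $\phi(h)=\psi(h)-\|h\|^2/2$. By continuity,

$$\nabla\phi(h)\perp T(\hat g(h))\quad\text{for all }h\text{ near }\mathcal V.\tag{F.1}$$

**Step 3: $\nu$ is supported on each tangent space.** Fix $u\in\mathcal V$. Let $T=T(u)$, and let $\Pi$ project onto $T^\perp$. By (F.1), $\nabla\phi(tu+r)\perp T$ for $t$ near $1$ and small $r\in T^\perp$. Since $\phi$ is analytic, this holds for all $t\in\mathbb R$ and $r\in T^\perp$. As $u\in T$,

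$$\phi(tu+r)=\phi(r).\tag{F.2}$$

Let $\nu_t$ be the probability measure proportional to $e^{t\langle u,f\rangle}\nu(df)$. Under $\nu_t$, the Laplace transform of $\Pi f$ at $r\in T^\perp$ is

$$e^{\psi(tu+r)-\psi(tu)}=e^{\psi(r)}.$$

So the law of $\Pi f$ does not depend on $t$.

The mean of $\nu_t$ is $tu+\nabla\phi(tu)$, and $\nabla\phi(tu)=\Pi\nabla\phi(0)$ is constant. Its covariance is $I+\nabla^2\phi(tu)$, whose block on $T^\perp$ is constant. For the block on $T$, take a smooth curve $\alpha$ in $\mathcal V$ with $\alpha(0)=u$. Applying (F.2) at each $\alpha(s)$ gives $\phi(t\alpha(s))=0$. Differentiating twice at $s=0$,

$$\langle\alpha',\nabla^2\phi(tu)\alpha'\rangle=-t^{-1}\langle\nabla\phi(tu),\alpha''\rangle.$$

So this block is bounded too, and $\int\|f-tu\|^2\nu_t(df)\le C$ for $t\ge1$.

Lemma 1(b), applied at $u$ to $f/t$, gives $\|\Pi f\|\le C\|f-tu\|^2/t$ for all $f\in\mathcal M$. Thus $\int\|\Pi f\|\,\nu_t(df)\le C/t$. The left side does not depend on $t$, so it is zero. Hence $\nu$ is supported on $T(u)$.

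**Step 4: Contradiction.** It follows that $\nabla\psi$ takes all its values in $T(u)$, for every $u\in\mathcal V$. For $u'\in\mathcal V$, the vector $\nabla\psi(u')-u'$ therefore lies in $T(u')$. By (F.1) it is also orthogonal to $T(u')$. So $u'=\nabla\psi(u')\in T(u)$, that is, $\mathcal V\subset T(u)$.

However, $\mathcal V$ spans $\mathbb R^n$. Indeed, varying the residues and poles in (6) shows that a linear functional vanishing on $\mathcal V$ annihilates $e(z)$ for infinitely many $z$, and so is zero. This contradicts $\dim T(u)=2n_x<n$. ∎

## Appendix G. Technical Lemmas

**Lemma 3 (Tube coordinates [22]).** On the normal bundle of a smooth submanifold of a Euclidean space, the map $(f,r)\mapsto f+r$ has Jacobian $\det(I-\mathrm{II}_{f,r})$ with respect to the volume on the manifold and Lebesgue measure on the normal spaces. Here $\mathrm{II}_{f,r}$ is the shape operator in the direction $r$. The operator $I-\mathrm{II}_{f,r}$ is the Hessian, along the manifold and at $f$, of half the squared distance from $f+r$.

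**Lemma 4 (Anderson [23]).** If $\xi$ is a centered Gaussian vector and $F$ is a norm, then $\Pr\{F(g+\xi)<t\}\le\Pr\{F(\xi)<t\}$ for all $g$ and $t$.

**Lemma 5 (Compactness of decision rules [24, Appendix to Ch. 4]).** Consider a family of densities on $\mathbb R^n$, a compact metric action space and a nonnegative loss that is lower semicontinuous in the action. The randomized decision rules form a compact convex set in the weak topology, and the risk at each parameter is affine and lower semicontinuous on this set.

We apply Lemma 5 to the action space $\mathcal M\cup\{\infty\}$, with infinite loss at $\infty$. A rule with finite risk at one point takes its values in $\mathcal M$ almost surely.
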